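# SHARP ITERATION BOUNDS FOR A NON-MONOTONE TRUST-REGION METHOD ON MONOTONE MIXED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the choice of the MCP-function can improve Ulbrich's trust-region projected-Newton method. We consider monotone problems on a bounded box, in fixed dimension $n\ge12$ and with uniformly bounded $C^{1,1}$ data, and count the major iterations needed to reach residual $\varepsilon$. For every MCP-function that satisfies Ulbrich's regularity assumption and a mild one-sided smoothness condition, we construct affine problems that require $\Omega(\varepsilon^{-2})$ iterations. When sufficient decrease is measured by the projected gradient, this order is attained by both of Ulbrich's concrete affine-scaling functions and by the penalized Fischer–Burmeister function. For the plain Fischer–Burmeister function, the exact order is $\varepsilon^{-3}$ on affine problems and $\varepsilon^{-4}$ on nonlinear problems. The last lower bound persists if every trust-region subproblem is solved exactly. All results hold for every fixed length of the non-monotone memory.

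**Key words.** mixed complementarity problem, MCP-function, semismooth Newton method, non-monotone trust-region method, worst-case complexity, lower bound

**AMS subject classifications.** 90C33, 90C60, 65K05, 49M15

## 1. Introduction.

This paper studies the cost of solving a mixed complementarity problem (MCP) on the box $X=[-1,1]^n$,

$$r(x):=\|x-P_X(x-F(x))\|_\infty=0,\qquad x\in X, \tag{1.1}$$

by means of the reformulation

$$\text{minimize } h(x):=\tfrac12\|H(x)\|^2\ \text{ subject to } x\in X,\qquad H_i(x):=\psi(x_i,F_i(x)). \tag{1.2}$$

Here $\psi:\mathbb R^2\to\mathbb R$ is an MCP-function, that is, $\psi(a,b)=0$ if and only if $a=P_{[-1,1]}(a-b)$.

Let $\mathcal F(n,L)$ be the class of $C^1$ maps $F$ whose Jacobian is positive semidefinite on $X$, and for which $\|F\|$, $\|F'\|$ and the Lipschitz constant of $F'$ on $X$ are at most $L$. The Jacobian need not be symmetric. Let $\mathcal A(n,L)$ be the subclass of affine maps.

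We use the following assumptions, in which $\nu\ge1$.

- **(A1)** $\psi$ is 1-order semismooth, and $C^1$ outside its zero set. At a zero $(a,b)$, every $v\in\partial\psi(a,b)$ is nonnegative and nonzero, with $v_1=0$ if $|a|<1$ and $v_2=0$ if $b\ne0$.
- **(A2)** For some nondegenerate compact interval $I\subset(-1,1)$ and some $b_0>0$, the restriction of $\psi$ to $I\times[0,b_0]$ is $C^1$ and satisfies $|\psi_a|\le Cb^\nu$.

Assumption (A1) is the one made in [13, section 7.1]. Assumption (A2) holds with $\nu=1$ as soon as $\nabla\psi$ is Lipschitz continuous on a single rectangle $I\times(0,b_0]$.

Ulbrich [13] proved global and locally fast convergence of a non-monotone trust-region method for (1.2). He also introduced the affine-scaling MCP-functions, which performed very well in his tests. Like the penalized Fischer–Burmeister function [3], they contain the product $a_+b_+$. He suggested that the growth of this product might explain the advantage over the Fischer–Burmeister function [8]. This raises two questions. Can the advantage be proved for his method? Could yet another MCP-function do better?

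We answer both in the worst-case sense. The table gives the largest number of major iterations that the method, as specified in Algorithm 3.1, needs to reach $r\le\varepsilon$. The dimension $n\ge12$ and a sufficiently large $L$ are fixed.

| MCP-function | $\mathcal A(n,L)$ | $\mathcal F(n,L)$ |
|---|---|---|
| any function with (A1) and (A2) | $\Omega(\varepsilon^{-2})$ | $\Omega(\varepsilon^{-2})$ |
| affine-scaling, with $\omega''(0)<0$ in (2.1) | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ |
| penalized Fischer–Burmeister | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ |
| Fischer–Burmeister | $\Theta(\varepsilon^{-3})$ | $\Theta(\varepsilon^{-4})$ |

Since $x$ and $F(x)$ are bounded, growth at infinity plays no part in this separation. What matters is how fast $\psi_a(a,b)$ vanishes as $b\to0$.

The analyses of semismooth trust-region methods in [10, 13] are asymptotic and do not separate these functions. The influence of the NCP-function on a convergence rate was studied by Chen, Gao and Pan [4], for an R-linearly convergent derivative-free method. The closest lower bounds are those of Cartis, Gould and Toint [2] for Newton and trust-region methods. They concern the gradient norm of general nonconvex functions, and we borrow from them the idea of fitting a function to prescribed iterates. In our setting, however, $h$ must come from a monotone or even affine map, the residual of the MCP must stay large, and the radius is reset after each accepted step. We know of no earlier matching bounds in this setting. Our lower bounds concern a particular method; for the oracle complexity of monotone problems see [15].

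Section 2 collects properties of MCP-functions. Section 3 states the algorithm and a lemma that controls its radius. The upper bounds are proved in section 4. Sections 5 and 6 contain the two lower bounds, which are the main results.

**Notations.** $\|\cdot\|$ is the Euclidean norm, $P_Y$ is the projection onto $Y$, $t_+=\max\{t,0\}$, and $\mathbf 1$ is the vector of ones. Partial derivatives of $\psi$ are written $\psi_a,\psi_b$. The symbols $\partial_B$ and $\partial$ denote the B-subdifferential and Clarke's generalized derivative [5]. The letters $c,C$ denote positive constants that may depend on $n$, $L$, $\psi$ and the parameters of the algorithm, but not on $F$, $\varepsilon$ or the iteration. We write $A\asymp B$ if $cB\le A\le CB$.

## 2. Some Properties of MCP-Functions.

We consider the NCP-functions

$$\begin{gathered}\phi_{\rm FB}=a+b-\sqrt{a^2+b^2},\qquad \phi_{\rm PFB}=\gamma\phi_{\rm FB}+(1-\gamma)a_+b_+\quad(0<\gamma<1),\\ \phi_{\rm AS}=\frac{a_+b_+}{\omega(|a|+|b|)}-\sqrt{(-a)_+^2+(-b)_+^2}.\end{gathered} \tag{2.1}$$

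The function $\omega\in C^2[0,\infty)$ is bounded, concave and nondecreasing, with $\omega(0)=0$ and $\omega'(0)=1$. Both examples of $\omega$ in [13] satisfy $\omega''(0)<0$. From each $\phi$ we build an MCP-function by [13, (7.13)]:

$$\psi(a,b)=\sqrt{\phi(1+a,b)_+^2+(a-1)_+^2}-\sqrt{\phi(1-a,-b)_+^2+(-1-a)_+^2}.$$

For $|a|\le1$ this equals $\operatorname{sgn}(b)\,\phi(1+a\operatorname{sgn}b,|b|)$. We call the resulting functions $\psi_{\rm FB}$, $\psi_{\rm PFB}$ and $\psi_{\rm AS}$.

DEFINITION 2.1. The function $\psi$ has *order* $\nu$ if it satisfies (A1) and (A2), and if the following holds on every rectangle $[-1,1]\times[-L,L]$. The gradient of $\psi^2$ is Lipschitz continuous, and outside the zero set

$$\operatorname{sgn}(b)\,\psi\asymp\min\{1+a\operatorname{sgn}b,|b|\},\qquad \nabla\psi\ge0,\qquad \psi_a+\psi_b\ge c,\qquad \psi_a\ge c|\psi|^\nu. \tag{2.2}$$

LEMMA 2.2. *The function $\psi_{\rm FB}$ has order 2. The function $\psi_{\rm PFB}$ has order 1, and so does $\psi_{\rm AS}$ if $\omega''(0)<0$.*

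*Proof.* Consider $\phi$ on a bounded part of the open positive quadrant. In all three cases,

$$\phi\asymp\min\{a,b\},\qquad \nabla\phi\ge0,\qquad \phi_a+\phi_b\asymp1,\qquad \|\nabla^2\phi\|\le C/(a+b).$$

For $\phi_{\rm AS}$ this follows from $\omega(t)\asymp t$ and [13, Lemma 7.6]. Thus $\phi\nabla\phi$ has a bounded derivative and tends to zero at the axes. This gives the Lipschitz property and the first three relations in (2.2).

The function $\psi$ is a composition of 1-order semismooth functions. Outside its zero set it is $C^1$, and its gradient has the form $\alpha\nabla\phi+\alpha'(1,0)^T$ with $\alpha,\alpha'\ge0$ and $\alpha^2+\alpha'^2=1$. Moreover, $\phi_a\to0$ at the positive $a$-axis and $\phi_b\to0$ at the positive $b$-axis. Taking limits and convex hulls gives (A1).

Finally, with $\varrho=\sqrt{a^2+b^2}$ and $t=a+b$,

$$(\phi_{\rm FB})_a=\frac{b^2}{\varrho(\varrho+a)},\qquad (\phi_{\rm PFB})_a=\gamma(\phi_{\rm FB})_a+(1-\gamma)b,\qquad (\phi_{\rm AS})_a=b\,\frac{\omega(t)-a\omega'(t)}{\omega(t)^2}.$$

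If $\omega''(0)<0$, then $\omega(t)-a\omega'(t)\ge\omega(t)-t\omega'(t)=-\int_0^ts\omega''(s)\,ds\ge ct^2$ for bounded $t$. These formulas yield (A2) and the last relation in (2.2). □

LEMMA 2.3. *Under* (A1), *we have $|\psi(-1,b)|\ge c|b|$ for $-2\le b\le0$, and $\psi_b(-1,b)\ge c$ for all $b<0$ near zero.*

*Proof.* By upper semicontinuity, all generalized gradients near $(-1,0)$ satisfy $v_1+v_2\ge2c$. For small $b<0$, apply the mean value theorem between $(-1,b)$ and the zero $(-1-b,0)$. It gives $\psi(-1,b)\le2cb$. Semismoothness implies $b\psi_b(-1,b)-\psi(-1,b)=o(|b|)$, see [12], and the second claim follows. Away from $b=0$, the first claim holds by continuity. □

We also use two facts from [13, Lemmas 4.2 and 7.1]. The function $h$ is $C^1$, with $\nabla h=M^TH$ for every $M\in\partial_BH$. The $i$th row of such a matrix $M$ is

$$v_1e_i^T+v_2\nabla F_i(x)^T\quad\text{for some } v\in\partial\psi(x_i,F_i(x)). \tag{2.3}$$

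In particular, if $x_i=-1$ and $F_i(x)>0$, then $H_i(x)=0$ and this row is a positive multiple of $e_i^T$. The model then contains no information on how close $F_i$ is to changing sign. Both lower bounds exploit this.

## 3. The Algorithm.

### 3.1. The Trust-Region Iteration.

We number only the major iterations, that is, the accepted steps. Put $g_k=\nabla h(x_k)$ and

$$q_k(s)=g_k^Ts+\tfrac12\|M_ks\|^2,\qquad X_k(\Delta)=(X-x_k)\cap[-\Delta,\Delta]^n.$$

With the criticality measure $\chi(x)=\|x-P_X(x-\nabla h(x))\|$, the decrease condition is

$$-q_k(s)\ge\beta\chi(x_k)\min\{1,\Delta,\chi(x_k)\}. \tag{3.1}$$

ALGORITHM 3.1. Fix $0<\eta_1<\eta_2<1$, positive numbers $\beta,\Delta_0,\Delta_{\min}$, an integer $m\ge1$, and $\lambda\in(0,1/m]$. Choose $x_0\in X$. For $k=0,1,\dots$, as long as $\chi(x_k)\ne0$:

1. Choose $M_k\in\partial_BH(x_k)$. Choose weights $\lambda_{kj}\ge\lambda$, $0\le j<m_k:=\min\{k+1,m\}$, with sum one. Set $\Delta=\Delta_k$ and $R_k=\max\{h(x_k),\sum_j\lambda_{kj}h(x_{k-j})\}$.
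2. If $M_k$ is nonsingular and $s^{\rm P}=P_{X_k(\Delta)}(-M_k^{-1}H(x_k))$ satisfies (3.1), set $s=s^{\rm P}$. Otherwise let $s$ minimize $q_k$ on $X_k(\Delta)$.
3. Compute $\rho=(R_k-h(x_k+s))/(-q_k(s))$. If $\rho\le\eta_1$, halve $\Delta$ and return to Step 2.
4. Set $x_{k+1}=x_k+s$. Set $\Delta_{k+1}=\max\{\Delta_{\min},\Delta\}$ if $\rho<\eta_2$, and $\Delta_{k+1}=\max\{\Delta_{\min},2\Delta\}$ otherwise.

This is [13, Algorithm 3.6] with unregularized B-subdifferentials, and with the radius factors and the exact fallback step used in the experiments there. The weighted mean includes the current iterate, as in the proof of [13, Lemma 4.3].

The experiments in [13] replace (3.1) by a fraction of Cauchy decrease test. Our lower bounds hold for that test too. The upper bounds are proved only for (3.1).

We write $N_\varepsilon$ for the first index $k$ with $r(x_k)\le\varepsilon$.

### 3.2. Prescribing the Accepted Radius.

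Let $\kappa>0$ be small and $K\ge1$. Let $\delta$ be the number of the form $2^{-j}\Delta_{\min}$ in $[K\kappa,2K\kappa)$. Let $\delta_0$ be the number of the form $2^{-j}\Delta_0$ in $[2\delta/3,4\delta/3)$, and put $\delta_k=\delta$ for $k\ge1$.

In both examples, one variable will follow the oscillating sequence

$$z_0=\delta/2-\delta_0,\qquad z_{k+1}=z_k+(-1)^k\delta_k=(-1)^k\delta/2.$$

We have $|z_k|<\delta$ and $\operatorname{sgn}z_k=(-1)^{k+1}$. A step at least twice as long leaves $[-\delta,\delta]$ by a definite margin:

$$|z_k+(-1)^kt|-\delta=t-\delta_k-\delta/2\ge t/8\qquad(t\ge2\delta_k). \tag{3.2}$$

LEMMA 3.2. *Let $c_1,C_1,\bar\Delta>0$, $K>mC_1/c_1$, and $3\delta\le\min\{\Delta_0,\Delta_{\min},\bar\Delta\}$. Let $x_0,\dots,x_N\in X$. Suppose that for every $k<N$ and every choice of $M_k$, the step $s(\Delta)$ computed in Step 2 at $x_k$ satisfies:*

(a) *$x_k+s(\delta_k)=x_{k+1}$ and $0<-\eta_1q_k(s(\delta_k))<h(x_k)-h(x_{k+1})\le C_1\kappa\delta$.*

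(b) *For all $\Delta\ge2\delta_k$, with $t=\min\{\Delta,\bar\Delta\}$, we have $h(x_k+s(\Delta))\ge h(x_k)+c_1t^2-C_1\kappa t$.*

*Then every run of Algorithm 3.1 from $x_0$ generates $x_1,\dots,x_N$.*

*Proof.* Assume that $x_0,\dots,x_k$ have been generated and that $\Delta_k/\delta_k$ is a power of two. By (a), $R_k\le h(x_k)+(m-1)C_1\kappa\delta$. If $\Delta\ge2\delta_k$, then $t\ge\delta\ge K\kappa$, and hence

$$c_1t^2-C_1\kappa t>(m-1)C_1\kappa\delta.$$

By (b), the step is rejected. The radius is therefore halved until it equals $\delta_k$, and this step is accepted by (a). Since $2\delta_k\le\Delta_{\min}$, we get $\Delta_{k+1}=\Delta_{\min}$, which continues the induction. □

## 4. Upper Bounds.

In this section $\psi$ has order $\nu$ and $F\in\mathcal F(n,L)$. Then $r\asymp\|H\|$. The quantities $h$, $\chi$, $\|M_k\|$ and the Lipschitz constant of $\nabla h$ on $X$ are bounded uniformly in $F$. Let $\bar h$ be such a bound for $h$.

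The first lemma is a quantitative form of the stationary point argument of Geiger and Kanzow [9].

LEMMA 4.1. *On $X$ we have $\chi\ge c\|H\|^{1+\nu}$.*

*Proof.* Put $u_i=H_i\psi_a$ and $v_i=H_i\psi_b$, with $u_i=v_i=0$ if $H_i=0$. Then $g:=\nabla h(x)=u+F'(x)^Tv$. By (2.2), $u_i$ and $v_i$ have the sign of $F_i$ or vanish, and $|u_i|+|v_i|\asymp|H_i|$. Also by (2.2), $x-cu$ and $x-cv$ lie in $X$.

Let $d=x-P_X(x-g)$. If $x+s\in X$, the projection inequality $(d-g)^T(d+s)\le0$ gives $-g^Ts\le\chi\,(\|g\|+\|s\|)$. Taking $s=-cu$ and $s=-cv$, and using monotonicity, we obtain

$$\|u\|^2-L\|u\|\|v\|\le g^Tu\le C\chi\|H\|,\qquad u^Tv\le g^Tv\le C\chi\|H\|.$$

If $\|u\|\ge2L\|v\|$, then $\|u\|\asymp\|H\|$. The first estimate gives $\chi\ge c\|H\|$, which suffices because $H$ is bounded.

Otherwise, some index satisfies $|v_i|\ge c\|H\|$. Then $|H_i|\ge c\|H\|$, and (2.2) gives $|u_i|\ge c\|H\|^{1+\nu}$. The second estimate, together with $u^Tv\ge u_iv_i$, proves the claim. □

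LEMMA 4.2. *There is $c_0>0$ such that, with $\Phi(t)=\min_{x\in X}\{\lambda|t-h(x)|+c_0\chi(x)^2\}$, every run satisfies*

$$N_\varepsilon\le m+2m\int_{c\varepsilon^2}^{\bar h}\frac{dt}{\Phi(t)}\qquad(0<\varepsilon\le1).$$

*Proof.* Write $\chi=\chi(x_k)$ and $d=P_X(x_k-g_k)-x_k$. For $0\le t\le\min\{1,\Delta/\chi\}$, the step $td$ is feasible and $q_k(td)\le-t\chi^2+Ct^2\chi^2$. Hence both kinds of trial step satisfy $-q_k(s)\ge c\chi\min\{\Delta,\chi\}$.

Since $h(x_k)-h(x_k+s)\ge-q_k(s)-C\Delta^2$, the step is accepted once $\Delta\le c\chi$. As $\Delta_k\ge\min\{\Delta_0,\Delta_{\min}\}$, the accepted radius is at least a constant multiple of $\chi$. Therefore $h(x_{k+1})\le R_k-c_0\chi^2$.

Let $W_k=\max_{j<m_k}h(x_{k-j})$. Then $R_k\le W_k-\lambda(W_k-h(x_k))$, so

$$h(x_{k+1})\le W_k-\Phi(W_k).$$

In particular, $(W_k)$ is nonincreasing. Since $\Phi$ is 1-Lipschitz, $t-\Phi(t)$ is nondecreasing, and thus $W_{k+m}\le W_k-\Phi(W_k)$. Also, $\Phi\le2\Phi(W_k)$ on $[W_k-\Phi(W_k),W_k]$. It follows that

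$$\int_{W_{k+m}}^{W_k}\frac{dt}{\Phi(t)}\ge\frac12.$$

Sum this over $k=0,m,2m,\dots$, and use $W_k\ge c\varepsilon^2$ for $k<N_\varepsilon$. □

For affine $F$, few values of $h$ are almost critical. The next lemma is a box-constrained form of the quantitative Sard theorem [14]. Its proof follows the selection argument used to bound the length of gradient trajectories, see [6, 11].

LEMMA 4.3. *Let $\psi$ be semialgebraic, $F\in\mathcal A(n,L)$, and $\tau>0$. Then $Y_\tau=h(\{x\in X:\chi(x)\le\tau\})$ is a union of at most $C$ points and intervals, each of length at most $C\tau$.*

*Proof.* We use two standard facts [7]. A semialgebraic family of nonempty sets has a semialgebraic selection. In a semialgebraic family of univariate functions, the domain of each member splits into a uniformly bounded number of points and of open intervals on which that member is $C^1$ and monotone.

Take $\tau$ and the coefficients of $F$ as parameters. For $t\in Y_\tau$, select $x(t)\in X$ with $h(x(t))=t$ and $\chi(x(t))\le\tau$. Then $Y_\tau$ splits into at most $C$ points and intervals $J$ on which all $x_i(\cdot)$ are $C^1$ and monotone.

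On such an interval, $\nabla h(x(t))^Tx'(t)=1$. Moreover, $\chi\le\tau$ implies for each $i$ that $|\partial_ih|\le\tau$ or $1-|x_i|\le\tau$. Consequently,

$$|J|\le\sum_i\int_J|\partial_ih|\,|x_i'|\,dt\le n\bigl(2\tau+2\tau\max_X\|\nabla h\|\bigr).\qquad\square$$

THEOREM 4.4. *Let $\psi$ have order $\nu$, and let $0<\varepsilon\le1$. For $F\in\mathcal F(n,L)$, every run of Algorithm 3.1 satisfies $N_\varepsilon\le C\varepsilon^{-2\nu}$. If $\psi$ is semialgebraic and $F\in\mathcal A(n,L)$, then $N_\varepsilon\le C\varepsilon^{-1-\nu}$.*

*Proof.* Distinguishing the cases $h(x)\le t/2$ and $h(x)>t/2$, we get from Lemma 4.1 that $\Phi(t)\ge ct^{1+\nu}$ on $(0,\bar h]$. The first bound follows from Lemma 4.2.

For the second bound, suppose $\Phi(t)\le\tau^2$. Then $t$ is within $\tau^2/\lambda$ of $Y_{\tau/\sqrt{c_0}}$. By Lemma 4.3, the set of such $t\in[0,\bar h]$ has measure at most $C\tau$. On the range of integration we have $\Phi\ge\tau_0^2$, where $\tau_0=c\varepsilon^{1+\nu}$. Hence

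$$\int_{c\varepsilon^2}^{\bar h}\frac{dt}{\Phi(t)}\le\sum_{j\ge0}\frac{C2^{j+1}\tau_0}{(2^j\tau_0)^2}\le\frac C{\tau_0}.\qquad\square$$

## 5. A Lower Bound for General MCP-Functions.

In the following example, one variable carries the residual and has to travel a fixed distance. Three further variables barely affect $h$, but their projected Newton steps oscillate with the full radius. The last two are invisible to the model and cause every long oscillation to be rejected.

THEOREM 5.1. *There is an absolute constant $L_0$ with the following property. Let $\psi$ satisfy* (A1) *and* (A2), *and fix the parameters of Algorithm 3.1. For every sufficiently small $\varepsilon$, there are $F\in\mathcal A(6,L_0)$ with positive definite Jacobian and $x_0\in X$ such that every run from $x_0$ satisfies*

$$N_\varepsilon\ge c\,\varepsilon^{-1-\nu}\ge c\,\varepsilon^{-2}.$$

*Proof.* Let $a_0$ be the midpoint of $I$. We first fix a small $\vartheta>0$ with $[a_0-\vartheta,a_0+\vartheta]\subset I$, then a large $K$, and finally let $\varepsilon\to0$. The constants in Steps 2–4 do not depend on $K$. Put

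$$\sigma=\varepsilon^\nu/\vartheta,\qquad \kappa=\varepsilon\sigma,\qquad \tau=\delta^2,\qquad \bar\Delta=\vartheta/4,$$

where $\delta$, $\delta_k$ and $z_k$ are as in section 3.2.

By (A1) and (A2), $\psi_b(a,0+)>0$ on $I$. Hence $\psi_b\asymp1$ and $\psi/(b\psi_b)\to1$ uniformly on $I$ as $b\downarrow0$.

*Step 1: The problem.* Write $x=(a_0+\xi,\ a_0+w_1,\ a_0+w_2,\ y_0-1,\ y_1-1,\ y_2-1)$, and set

$$Q=\begin{pmatrix}34&13\\13&5\end{pmatrix},\qquad f=\begin{pmatrix}5\\2\end{pmatrix},\qquad \ell=\begin{pmatrix}-2\\-1\end{pmatrix}.$$

We label the components of $F$, $H$ and $s$ by the corresponding variables. Define

$$\begin{aligned}F_\xi&=2\varepsilon+\sigma\xi,& F_w&=\tau^3(Qw+\vartheta f)-\tau y_0\ell+(y_1-y_2)e_1,\\ F_{y_0}&=y_0+\tau\ell^Tw,& F_{y_1}&=y_1+\delta-w_1,\qquad F_{y_2}=y_2+\delta+w_1.\end{aligned}$$

The symmetric part of $F'$ is $\operatorname{diag}(\sigma,\tau^3Q,1,1,1)$, which is positive definite. For small $\varepsilon$, the data are bounded by an absolute constant.

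Let $x_k$ be the point with

$$\xi=-\sum_{j<k}\delta_j,\qquad w=z_k(1,-1)^T,\qquad y=0.$$

Let $N$ be the last index with $\xi\ge-\vartheta/2$. Then $N\ge c\varepsilon^{-1-\nu}$, and $r(x_k)\ge3\varepsilon/2$ for $k\le N$. It remains to verify the hypotheses of Lemma 3.2.

*Step 2: The Newton step.* The variable $\xi$ is decoupled from the others. Put $D=dH_\xi/d\xi=\psi_a+\sigma\psi_b$ and $\gamma=\psi_b(a_0,0+)$. For $-\vartheta\le\xi\le0$ we have $F_\xi\in[\varepsilon,2\varepsilon]$ and $|\psi_a|\le C\vartheta\sigma$, with $C$ independent of $\vartheta$. Therefore, on this interval,

$$\frac{H_\xi}{\gamma F_\xi}\quad\text{and}\quad\frac D{\gamma\sigma}\quad\text{are arbitrarily close to 1 for small }\vartheta\text{ and }\varepsilon. \tag{5.1}$$

In particular, $g_\xi=H_\xi D\asymp\kappa$, and the Newton step satisfies $s_\xi=-H_\xi/D\le-\vartheta/2$.

At $x_k$ we have $F_{y_1},F_{y_2}>0$. By (2.3), the corresponding Newton equations are $s_{y_1}=s_{y_2}=0$. Substitute $s_w=\vartheta d$ and $s_{y_0}=\tau^2\vartheta\mu$. Since $F_w=\tau^3\vartheta(f+o(1))>0$, dividing the $w$-equations by $\tau^3\vartheta\psi_b$ gives

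$$(Q+E)d-\mu\ell=-f+o(1),\qquad E=\operatorname{diag}\bigl(\psi_a/(\tau^3\psi_b)\bigr).$$

By (A2), $\|E\|\le C\vartheta$, again with $C$ independent of $\vartheta$.

The last equation depends on the sign of $F_{y_0}=-\tau z_k$. For even $k$ this number is positive, and the equation is $\mu=0$. For odd $k$ it is negative, and the equation is

$$\psi+(\psi_a+\psi_b)s_{y_0}+\tau\psi_b\ell^Ts_w=0.$$

By Lemma 2.3, this has the form $\ell^Td+O(\tau)\mu=o(1)$.

Without the error terms, both systems are nonsingular. Their solutions are

$$(d,\mu)=(1,-3,0)\quad(k\text{ even}),\qquad (d,\mu)=(-\tfrac12,1,-\tfrac12)\quad(k\text{ odd}).$$

For small $\vartheta$ and $\varepsilon$, the matrix $M_k$ is therefore nonsingular, and the true solutions differ from these by at most $1/4$ in each component. In both cases $s_y\le0$, so $s_y^{\rm P}=0$. We conclude that

$$s^{\rm P}=\Delta\bigl(-1,(-1)^k,-(-1)^k,0,0,0\bigr)^T\quad(\Delta\le\bar\Delta),\qquad (-1)^ks^{\rm P}_{w_1}\ge\bar\Delta\quad(\Delta>\bar\Delta). \tag{5.2}$$

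*Step 3: The projected step is the trial step.* Let $\Delta\ge\delta_k$. The model splits as $q_k(s)=q^{(1)}(s_\xi)+q^{(2)}(s_w,s_y)$. The residuals $H_w,H_y$ and the $w$-columns of $M_k$ are $O(\tau)$. Hence $q^{(2)}\ge-C\tau^2$ everywhere, and $q^{(2)}(s^{\rm P}_w,0)=O(\tau^2)$.

The component $s^{\rm P}_\xi$ minimizes $q^{(1)}$ over its feasible interval, and

$$-q^{(1)}(s^{\rm P}_\xi)\ge\tfrac12g_\xi|s_\xi^{\rm P}|\ge c\kappa\delta.$$

Since $\tau^2=o(\kappa\delta)$, the step $s^{\rm P}$ achieves the fraction $1-o(1)$ of the optimal model decrease. It therefore passes every fraction of Cauchy decrease test. Also, $\chi(x_k)\le\|g_k\|\le C\kappa$ and $-q_k(s^{\rm P})\ge cK\kappa^2$. Thus (3.1) holds for large $K$.

*Step 4: Acceptance and rejection.* For $\Delta=\delta_k$, the trial point is $x_{k+1}$ by (5.2). By (5.1), the ratios of the actual and of the predicted decrease to $g_\xi\delta_k$ are arbitrarily close to 1. This gives (a) of Lemma 3.2.

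Now let $\Delta\ge2\delta_k$ and $t=\min\{\Delta,\bar\Delta\}$. At the trial point we have $y=0$. By (3.2) and (5.2), one of $F_{y_1},F_{y_2}$ lies in $[-2,-t/8]$ there. By Lemma 2.3, this component contributes at least $ct^2$ to $h$, whereas it contributes nothing at $x_k$.

If $\Delta\le\bar\Delta$, the other contributions decrease by at most $C\kappa t$ in total. If $\Delta>\bar\Delta$, they decrease by at most $h(x_k)=O(\varepsilon^2)=o(t^2)$. This gives (b), and Lemma 3.2 applies for large $K$. □

REMARK 5.2. The condition $\omega''(0)<0$ cannot simply be dropped. The assumptions of [13] allow $\omega(t)=t$ near zero. In that case $(\phi_{\rm AS})_a=b^2/(a+b)^2$ for small $a,b>0$, so (A2) holds with $\nu=2$. The method then needs $\Omega(\varepsilon^{-3})$ iterations in the worst case.

## 6. A Lower Bound for the Fischer–Burmeister Function.

Now let $\psi=\psi_{\rm FB}$. We will force steps of length about $\varepsilon^3$ along a path of length about $1/\varepsilon$. The path winds down a spiral staircase in $\|H\|$. We first show that such a function $\|H\|$ can come from a monotone map.

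### 6.1. Monotone Maps with a Prescribed Merit Function.

Write $w=(u,v,z)\in\mathbb R^5\times\mathbb R^4\times\mathbb R$. Let $e$ be the unit vector with entries $1/\sqrt5$ in the $u$-coordinates and zero elsewhere. Let $\Pi$ be the orthogonal projector onto $e^\perp$.

LEMMA 6.1. *For every $C_2\ge1$ there are $A,B,L\ge1$ such that the following holds for small $\varepsilon$ and $\sigma=A\varepsilon^2$. Let $T\in C^{1,1}$ satisfy, on $[-1,1]^{10}$,*

$$\begin{gathered}4\varepsilon\le T\le16\varepsilon,\qquad \|\nabla T\|\le C_2\varepsilon,\qquad \operatorname{Lip}\nabla T\le C_2,\\ e^T\nabla T\ge\sigma/3,\qquad \|\Pi\nabla T\|\le C_2\sigma.\end{gathered} \tag{6.1}$$

*Define*

$$S=\bigl(T^2-B^2\sigma^2\|\Pi(w+3\cdot\mathbf 1)\|^2\bigr)^{1/2},\qquad G=Se+B\sigma\Pi(w+3\cdot\mathbf 1).$$

*Then $\|G\|=T$, $\nabla S=\nabla T+O(\varepsilon^3)$, and $G>0$. Moreover, there is $F^0\in\mathcal F(10,L)$ with positive definite Jacobian such that $F^0\ge G$ and*

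$$\psi(w_i,F^0_i(w))=G_i(w)\qquad(1\le i\le10,\ \|w\|_\infty\le\tfrac12).$$

*Proof.* Orthogonality gives $\|G\|=T$. We have $S=T(1+O(\varepsilon^2))$ and

$$\nabla S=\frac TS\nabla T-\frac{B^2\sigma^2}S\,\Pi(w+3\cdot\mathbf 1).$$

Thus $\nabla S=\nabla T+O(\varepsilon^3)$ and $\operatorname{Lip}\nabla S\le2C_2$ for small $\varepsilon$. The $u$-components of $G$ equal $T/\sqrt5+O(\sigma)$, and the others equal $B\sigma(w_i+3)$. All of them are positive.

Take $B=8C_2^2+1$. For $s=\alpha e+s'$ with $s'\perp e$,

$$s^TG's\ge\sigma\bigl(\alpha^2/4-2C_2|\alpha|\|s'\|+B\|s'\|^2\bigr)\ge\sigma\|s\|^2/8.$$

For $0<g<a$, the equation $\phi_{\rm FB}(a,b)=g$ has the solution $b=g+g^2/(2(a-g))$. Fix a smooth function $\iota$ with $|\iota|\le3/4$ and $\iota(a)=a$ for $|a|\le1/2$. Put

$$F_i^0=G_i+\frac{G_i^2}{2(1+\iota(w_i)-G_i)}.$$

This gives the required identity. For small $\varepsilon$ we have $\|G\|\le16\varepsilon$ and $\|G'\|\le2C_2\varepsilon$. Hence $\|(F^0)'-G'\|\le C_3\varepsilon^2$, where $C_3$ depends only on $C_2$. The choice $A=8C_3+1$ makes $(F^0)'$ positive definite. The $C^{1,1}$ norm of $F^0$ is also bounded in terms of $C_2$. □

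### 6.2. A Spiral Staircase.

Let $\sigma=A\varepsilon^2$ and $\kappa=\varepsilon\sigma$, and take $\delta,\delta_k,z_k$ from section 3.2. Thus $\delta$ has order $\varepsilon^3$. In what follows, $\varepsilon$ is small depending on $A$ and $K$. Put

$$\xi(w)=u_1+\dots+u_5,\qquad p(w)=\tfrac12(u_2-u_4,\ u_3-u_1),$$

and let $\theta(w)$ be the polar angle of $p(w)$.

*The path.* Choose an integer multiple $r_0\in[1/16,1/8]$ of $\delta$. Let the points $p^{(k)}$ run counterclockwise around the square $|p_1|+|p_2|=r_0$, with $p^{(1)}=(r_0,0)$. Each step follows an edge and changes both coordinates by $\pm\delta_k$. Let $\theta_k$ be the increasing sequence of their polar angles, with $\theta_1=0$. Then $\theta_{k+1}-\theta_k\le C\delta$.

With $p=p^{(k)}$, define $w_k$ by

$$(u_1,\dots,u_4)=(-p_2,p_1,p_2,-p_1),\qquad v_j=-u_j,\qquad z=z_k,$$

together with the following rule for $u_5$. It starts at $-(\sigma/\varepsilon)\theta_0$. In step $k$ it moves by $\delta_k$ in the direction of the target $-(\sigma/\varepsilon)\theta_{k+1}$, with ties broken arbitrarily. The target moves by $o(\delta)$ per step. Since $\xi=u_5$ on the path, induction gives

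$$|\xi(w_k)+(\sigma/\varepsilon)\theta_k|\le2\delta. \tag{6.2}$$

Let $N$ be the last index with $(\sigma/\varepsilon)\theta_N\le1/8$. For $k\le N$ we have $\|w_k\|_\infty\le1/4$, and

$$w_{k+1}=w_k+\delta_kd_k\ \text{ with } d_k\in\{-1,1\}^{10},\qquad N\ge\frac{c\,\varepsilon}{\sigma\delta}. \tag{6.3}$$

Any two of the points $w_k$ are at least $2\delta/3$ apart in the maximum norm. Indeed, if their angles differ by less than $\pi$, this holds already for the points $p^{(k)}$. Otherwise, by (6.2), their $u_5$-coordinates differ by at least $\pi\sigma/\varepsilon-4\delta\ge\delta$.

*The function.* Fix three smooth functions:

- a $2\pi$-periodic function $\Gamma$ with $\Gamma'\ge-1$ and $\Gamma(t)=-t$ on $[-1,1]$;
- a cutoff $\zeta(p)\in[0,1]$ that equals 0 for $\|p\|\le1/64$ and 1 for $\|p\|\ge1/32$;
- a function $\Lambda$ on $\mathbb R^{10}$ that equals 1 near the origin and is supported in $(-1/4,1/4)^{10}$.

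The $C^{1,1}$ functions

$$\alpha_j=\zeta\,\bigl(\cos(\theta-(j-1)\pi/2)\bigr)_+^2+(1-\zeta)/4,\qquad j=1,\dots,4,$$

are nonnegative and have sum one. Define

$$\begin{aligned}T_0(w)&=\varepsilon(10+\xi)+\sigma\zeta\,\Gamma(\varepsilon\xi/\sigma+\theta)+\sigma\sum_{j=1}^4\alpha_j\,(u_j-4v_j),\\ T(w)&=T_0(w)-\delta\sum_{k<N}\Lambda\Bigl(\frac{w-w_k}\delta\Bigr)\,d_k^T(w-w_k).\end{aligned}$$

Since $\Gamma$ is periodic, these functions do not depend on the branch of $\theta$.

LEMMA 6.2. *The function $T$ satisfies* (6.1) *with an absolute constant $C_2$. For every $k<N$:*

(a) *$-d_{k,i}\,\partial_iT(w_k)\ge\delta$ for all $i$, $\ -d_k^T\nabla T(w_k)\ge5\sigma$, and $\|\nabla T(w_k)\|\le C\sigma$.*

(b) *If $\Delta>0$ and $s_i=-\min\{\Delta,1+w_{k,i}\}$ for all $i$, then $\nabla T(w_k)^Ts>0$.*

*Proof.* The terms of $T-T_0$ have disjoint supports. Their values, gradients and Hessians are $O(\delta^2)$, $O(\delta)$ and $O(1)$, with absolute constants. Note that $\delta=o(\sigma)$.

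The function $p$ is constant in the direction $e$, and $\Pi\nabla\xi=0$. Hence

$$\sqrt5\,e^T\nabla T_0=5\varepsilon(1+\zeta\Gamma')+\sigma\in[\sigma,C\varepsilon],\qquad \|\Pi\nabla T_0\|\le C\sigma.$$

Furthermore, $T_0=\varepsilon(10+\xi)+O(\sigma)$ with $|\xi|\le5$, and $\operatorname{Lip}\nabla T_0\le C(\varepsilon^2/\sigma+\varepsilon)\le C$. This proves (6.1).

(a) Near $w_k$ we have $\zeta=1$, and (6.2) gives $\Gamma'=-1$ at $w_k$. A calculation in each quadrant shows that $\sum_j(d\alpha_j/d\theta)\,u_j=r_0|\sin2\theta_k|$ at $w_k$. Therefore

$$\nabla T(w_k)=\sigma\sum_{j=1}^4\alpha_j\nabla(u_j-4v_j)-\sigma\gamma_k\nabla\theta-\delta d_k,\qquad \gamma_k=1-5r_0|\sin2\theta_k|\in[0,1]. \tag{6.4}$$

Whenever $\alpha_j(w_k)>0$, the step from $w_k$ decreases $u_j$ and increases $v_j$. Moreover, $\nabla_p\theta=(-p_2,p_1)/\|p\|^2$ and the motion is counterclockwise, so $d_{k,i}\,\partial_i\theta\ge0$ for every $i$. Thus the $i$th component of each term in (6.4) either vanishes or has the sign of $-d_{k,i}$. The first term contributes $5\sigma$ to $-d_k^T\nabla T$. This gives (a).

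(b) If $\Delta\le3/4$, then $s=-\Delta\mathbf 1$ and $\nabla\theta^Ts=0$. By (6.4), $\nabla T^Ts\ge(3\sigma-10\delta)\Delta>0$.

If $\Delta>3/4$, then $|s_{v_j}|\ge3/4$ and $|s_{u_j}|\le9/8$ for $j\le4$. Each $s_i$ is the same 1-Lipschitz function of $w_{k,i}$, so $|p_i(s)|\le|p_i(w_k)|$ for $i=1,2$. Hence $|\nabla\theta^Ts|\le2|p_1p_2|/\|p\|^2\le1$, and

$$\nabla T^Ts\ge\sigma(3-\tfrac98-1)-C\delta>0.\qquad\square$$

### 6.3. The Iterates.

THEOREM 6.3. *Let $\psi=\psi_{\rm FB}$, and fix the parameters of Algorithm 3.1. There is an absolute constant $L_0$ such that, for every sufficiently small $\varepsilon$, there are $F\in\mathcal F(12,L_0)$ with positive definite Jacobian and $x_0\in X$ for which every run from $x_0$ satisfies*

$$N_\varepsilon\ge c\,\varepsilon^{-4}.$$

*The same holds if Step 2 always takes an exact minimizer of the model.*

*Proof.* Choose $A$ and $B$ by Lemma 6.1 for the constant $C_2$ of Lemma 6.2, and let $G$ and $F^0$ be the resulting maps. We choose $K$ afterwards; the constants in Steps 1–3 do not depend on it.

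Write $x=(w,y_1-1,y_2-1)$ and define

$$\begin{aligned}F_w&=F^0(w)+(y_1+y_2)(e_{u_1}+e_{u_3})+(y_1-y_2)e_z,\\ F_{y_1}&=y_1+\delta-z-u_1-u_3,\qquad F_{y_2}=y_2+\delta+z-u_1-u_3,\end{aligned}$$

where $e_{u_1},e_{u_3},e_z$ are coordinate vectors. The coupling between $w$ and $y$ is skew-symmetric, so $F'$ is positive definite.

Put $x_k=(w_k,-1,-1)$. For $k\le N$ we have $r(x_k)\ge G_{u_1}(w_k)>\varepsilon$. By (6.3), it suffices to verify the hypotheses of Lemma 3.2.

At $x_k$ we have $u_1+u_3=0$ and $F_{y_1},F_{y_2}>0$. By (2.3),

$$H(x_k)=\begin{pmatrix}G\\0\end{pmatrix},\qquad M_k=\begin{pmatrix}G'&E\\0&D\end{pmatrix},$$

where $\|E\|\le C$ and $D$ is a positive diagonal matrix. Lemma 6.2(a) gives $\|G'(w_k)\|\le C\sigma$.

The gradient has the block $g_w=T\nabla T$. In the $w$-rows we have $\psi_b=1+o(1)$, and $G_z=O(\sigma)$. Hence the remaining components of the gradient satisfy

$$g_{y_j}=(1+o(1))(G_{u_1}+G_{u_3})+O(\sigma)\ge\varepsilon.$$

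*Step 1: The projected Newton step is never used.* The Newton equations are

$$s_y=0,\qquad \Pi s_w=-\Pi(w_k+3\cdot\mathbf 1),\qquad \nabla S^Ts_w=-S.$$

At $w_k$ we have $e^T\nabla S>0$ and $\|\nabla S\|\le C\sigma$. Thus $e^Ts_w\le-c\varepsilon/\sigma$, which tends to $-\infty$. The $v$- and $z$-components of $s_w$ equal $-(w_{k,i}+3)$. All components of $s_w$ are therefore at most $-2$, and $s^{\rm P}_w$ is the vector in Lemma 6.2(b). It follows that $q_k(s^{\rm P})\ge g_k^Ts^{\rm P}>0$ for every radius, so $s^{\rm P}$ fails every decrease test.

*Step 2: The exact step.* Let $s$ minimize $q_k$ on $X_k(\Delta)$. Then $s_y\ge0$, and $(s_w,0)$ is also feasible. From $q_k(s)\le q_k(s_w,0)$ and $g_y\ge0$ we get

$$\|M_ks\|\le\|G's_w\|\le C\sigma.$$

At the point $s$, it follows that $\partial q_k/\partial s_{y_j}\ge\varepsilon-C\sigma>0$. Hence $s_y=0$. For a $w$-coordinate $i$, Lemma 6.2(a) gives

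$$-d_{k,i}\frac{\partial q_k}{\partial s_i}\ge4\varepsilon\delta-C\sigma^2\ge\Bigl(\frac{4K}A-C\Bigr)\sigma^2,$$

which is positive for large $K$. Consequently, for every radius,

$$s_y=0,\qquad s_i=d_{k,i}\min\{\Delta,\ 1-d_{k,i}w_{k,i}\}. \tag{6.5}$$

The $u_1$- and $u_3$-components are opposite in both $w_k$ and $d_k$. So the trial point also satisfies $u_1+u_3=0$.

*Step 3: Acceptance and rejection.* Put $\bar\Delta=1/4$. For $\Delta\le\bar\Delta$, the step is $(\Delta d_k,0)$, and the trial point satisfies $\|w\|_\infty\le1/2$. There the $w$-components contribute exactly $T^2/2$ to $h$. By (6.1), the gradient of $T^2/2$ has Lipschitz constant $O(\varepsilon)$. Thus

$$\tfrac12T(w_k+\Delta d_k)^2=h(x_k)+\Delta g_w^Td_k+O(\varepsilon\Delta^2),\qquad q_k(s)=\Delta g_w^Td_k+O(\sigma^2\Delta^2). \tag{6.6}$$

Here $-g_w^Td_k\asymp\kappa$ by Lemma 6.2(a).

For $\Delta=\delta_k$, the trial point is $x_{k+1}$, where $H_y=0$. Both error terms in (6.6) are $o(\kappa\delta)$. This gives (a) of Lemma 3.2.

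For $\Delta\ge2\delta_k$, put $t=\min\{\Delta,\bar\Delta\}$. By (3.2), (6.5) and Lemma 2.3, the components $H_y$ contribute at least $ct^2$ to $h$ at the trial point. If $\Delta\le\bar\Delta$, condition (b) now follows from (6.6). If $\Delta>\bar\Delta$, it follows from $h(x_k)=O(\varepsilon^2)$. Hence Lemma 3.2 applies for large $K$. □

COROLLARY 6.4. *For fixed $n\ge12$, fixed sufficiently large $L$, and fixed parameters of Algorithm 3.1, the worst-case value of $N_\varepsilon$ has the orders given in the table of section 1.*

*Proof.* To extend the examples to dimension $n$, append components $F_i=x_i/n$ and start them at zero. By (A1) and (2.3), they remain zero and do not affect the run. Now combine Lemma 2.2 with Theorems 4.4, 5.1 and 6.3. □

## 7. Conclusions.

We have found the worst-case number of major iterations of Algorithm 3.1 on bounded monotone problems of fixed dimension, for three families of MCP-functions. The affine-scaling functions with $\omega''(0)<0$ and the penalized Fischer–Burmeister function need $\Theta(\varepsilon^{-2})$ iterations. No function satisfying (A1) and (A2) achieves a smaller order, even on affine problems in six variables. Removing the product term from the penalized function costs a factor $\varepsilon^{-1}$ on affine problems and $\varepsilon^{-2}$ on nonlinear ones.

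The examples depend on $\varepsilon$, and each of them is strongly monotone. They are therefore consistent with the local quadratic convergence proved in [13], and they show how long that phase can be delayed.

Two questions are not settled here. The upper bounds were not proved for the affine-scaling Cauchy test. The general lower bound of Theorem 5.1 uses the projected Newton step; for a method that always solves the subproblem exactly, our lower bound covers only $\psi_{\rm FB}$.
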